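# Tight approximation bounds for the general Capacitated Facility Location Problem with splittable demands and production lines

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study non-metric facility location with hard capacities and splittable demands. Each site may receive at most $u$ production lines, and a customer may use at most the capacity of one line at each site. The case $u=1$ contains the classical multi-source Capacitated Facility Location Problem. For soft capacities, Alfandari lowered the approximation ratio from $2H(n)$ to $(1+\epsilon)H(n)$, where $n$ is the number of customers and $H(n)\sim\ln n$, and asked what happens with hard capacities. We prove that, for every fixed $u\ge1$ and $\epsilon>0$, no polynomial-time algorithm for our problem has ratio $(1-\epsilon)(u+1)\ln n$ unless P = NP. Thus the factor 2 is necessary for $u=1$, and no ratio $O(\ln n)$ exists when $u$ is part of the input. The leading constant is exact: a randomized algorithm with polynomial expected running time achieves ratio $(u+1)(\ln n+3\ln\ln n+O(1))$. It violates no capacity and allows arbitrary binary-encoded demands, capacities, costs and site-dependent processing rates.

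**Key-words**: facility location, hard capacities, set covering, inapproximability, randomized rounding.

## 1 Introduction

In capacitated facility location, production lines are installed at some of $m$ sites to serve $n$ customers, at minimum total cost of installation and connection. Capacities are *soft* when a site may receive any number of lines, and *hard* when this number is bounded. We consider the general problem, where no triangle inequality is assumed. It contains the Set Covering Problem (SCP), so a ratio $(1-\epsilon)\ln n$ is impossible unless P = NP, by the work of Feige [8], Moshkovitz [15], and Dinur and Steurer [6].

For soft capacities, this bound is attained. The reduction of Jain and Vazirani [11] gives ratio $2H(n)$, where $H(n)=\sum_{i\le n}1/i$, and Alfandari [1] improved it to $(1+\epsilon)H(n)$. He then asked whether the Capacitated Facility Location Problem with hard capacities (CFLP) admits a ratio $O(\ln n)$. If each customer must have a single source, as in [1], a standard reduction from Partition excludes any such ratio. The question remains meaningful when demands may be split, and this is the case we treat.

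Several logarithmic ratios are known for hard capacities. Wolsey's analysis of submodular covering [18] gives a ratio logarithmic in the total demand when only opening costs are paid. For unit demands this is $O(\ln n)$; see also Chuzhoy and Naor [5]. Bar-Ilan, Kortsarz and Peleg [3] extend the greedy approach, with ratios that also depend on the logarithm of the numbers in the input. Li and Khuller [13] allow site-dependent processing rates and obtain ratio $1+\ln(n/\epsilon)$, but they leave up to $\epsilon$ of a customer unserved. We know of no published logarithmic ratio in $n$ alone for arbitrary demands and exact capacities, and of no published lower bound above that of SCP.

We determine the threshold for a family of problems CFLP($u$), in which a site has at most $u$ lines and a customer may use at most one line's capacity per site. The threshold is $(u+1)\ln n$. In particular it is $2\ln n$ for the classical multi-source CFLP, so the improvement of [1] does not extend to hard capacities. The lower bound uses capacities to make $n$ customers behave like nearly $n^{u+1}$ elements to be covered. Its instances have many more sites than customers, which is why it is compatible with [18]. The upper bound shows that more sites, larger numbers and connection costs cannot raise the threshold further.

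The lower bound adapts the partition systems of Feige [8], in their Label Cover form [6, 15]. The algorithm rounds inequalities of Wolsey's type [18] inside the ellipsoid method, a scheme used by Carr et al. [4] and, for the metric CFLP, by An, Singh and Svensson [2]. Its analysis uses generic matrices, following Edmonds [7] and Lovász [14]. It also unfolds costs into unit levels, as Kao et al. [12] do for weighted matchings; a similar decomposition of the dual appears in [9]. The main new step is Lemma 4.

Section 2 defines the problem and Section 3 proves the lower bound. Section 4 expresses connection costs as dimensions of kernels, which Section 5 uses to analyse the algorithm. The main theorem is stated in Section 6.

## 2 Problem statement

Let $I=\{1,\dots,n\}$, with $n\ge3$, be the customers and $J=\{1,\dots,m\}$ the sites. Customer $i$ has demand $d_i$. A line at site $j$ has cost $f_j$ and capacity $K_j$. One unit supplied to $i$ from $j$ costs $c_{ij}$ and consumes $a_{ij}$ units of capacity. The numbers $d_i,K_j,a_{ij}$ are positive integers, and costs are non-negative rationals. Problem CFLP($u$) is:

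$$\text{Minimize}\quad \sum_{j}f_jy_j+\sum_{i,j}c_{ij}x_{ij}\tag{1}$$

$$\text{s.t.}\quad\sum_j x_{ij}=d_i\qquad\text{for } i\in I\tag{2}$$

$$\sum_i a_{ij}x_{ij}\le K_jy_j\qquad\text{for } j\in J\tag{3}$$

$$0\le a_{ij}x_{ij}\le K_j\qquad\text{for }(i,j)\in I\times J\tag{4}$$

$$y_j\in\{0,1,\dots,u\}\qquad\text{for } j\in J\tag{5}$$

Constraints (4) arise, for example, when each plant holds one tool per customer, so that an order cannot run on two of its lines at once. For $u=1$ their upper bounds follow from (3), and with unit rates $a_{ij}=1$ we get the classical multi-source CFLP. By (4), more than $n$ lines at a site are useless, so an algorithm may assume $u\le n$. Feasibility is tested by installing all lines and solving a linear program. We assume that the instance is feasible, and write OPT for its optimum.

Splitting alone does not raise the threshold above $\ln n$. Suppose that the upper bounds in (4) and (5) are dropped. As in [11], consider the uncapacitated problem with opening costs $f_j$ and unit connection costs $c_{ij}+a_{ij}f_j/K_j$. Young's algorithm [19] finds a solution of cost at most $C'+(1+\ln n)F'$ whenever one with connection cost $C'$ and opening cost $F'$ exists. Here we can take $C',F'\le\mathrm{OPT}$, and the opening costs pay for rounding up the numbers of lines. This gives ratio $2+\ln n$.

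## 3 A lower bound on the approximation ratio

A Label Cover instance consists of a bipartite multigraph $(V,W,E)$, positive rational edge weights summing to 1, an ordered alphabet $\Sigma$, and a possibly partial map $p_e:\Sigma\to\Sigma$ for each edge. A labeling $\lambda:V\cup W\to\Sigma$ satisfies $e=(v,w)$ if $p_e(\lambda(v))=\lambda(w)$. The *value* of the instance is the largest weight satisfied by a labeling. Let $N$ be the maximum of $|V|,|W|,|E|,|\Sigma|$.

**Lemma 1.** [6, Corollary 1.4] *It is NP-hard to distinguish instances of value 1 from instances of value at most $(\ln N)^{-3}$.*

Fix $u\ge1$ and $\epsilon>0$, and set

$$r=u+1,\qquad k=\max(r+3,\lceil5/\epsilon\rceil),\qquad t=\lceil k^3\ln N\rceil .$$

We assume throughout that $N$ is large compared with the constant $k$.

A *pattern* on a set is a map $\phi$ from a subset $X$ of it to $\{1,\dots,k\}$, and its size is $|X|$. A map $h$ *avoids* $\phi$ if $h(\sigma)\ne\phi(\sigma)$ for all $\sigma\in X$. The next lemma is a weak form of a construction of Naor, Schulman and Srinivasan, whose argument we recall.

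**Lemma 2.** [16] *One can build, in time polynomial in $N$, a family $\mathcal H$ of at most $N^3(k/(k-1))^t$ maps $\Sigma\to\{1,\dots,k\}$ such that every pattern of size at most $t$ is avoided by a member of $\mathcal H$.*

**Proof.** Let $b=\lceil\sqrt t\rceil$. On $\{1,\dots,t^2\}$ there are at most $Q=(kt^2+1)^b=N^{o(1)}$ patterns of size at most $b$. A random map avoids each with probability at least $(1-1/k)^b$. Choosing maps greedily, by conditional expectations, gives a family $\mathcal H_0$ of at most $(k/(k-1))^b(1+\ln Q)$ maps such that each of these patterns is avoided by one of them.

Take a universal family of $O(N^2)$ hash functions from $\Sigma$ to $\{1,\dots,t^2\}$. A member of $\mathcal H$ is specified by a hash function, a division of $\{1,\dots,t^2\}$ into $b$ intervals, and a member of $\mathcal H_0$ to apply on each interval.

Given a pattern of size at most $t$, some hash function is injective on its domain, and some division leaves at most $b$ images in each interval. So the pattern is avoided. Finally,

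$$|\mathcal H|\le O(N^2)(t^2+1)^b|\mathcal H_0|^b\le N^{2+o(1)}(k/(k-1))^t.\qquad\square$$

A *test* is a sequence $(e_1,\dots,e_k)$ of edges with the same endpoint in $W$, repetitions being allowed. We write $v_s$ for the endpoint of $e_s$ in $V$. A *block* is a test together with a division of $\Sigma$ into $r$ consecutive, possibly empty, intervals $\Sigma_1,\dots,\Sigma_r$. Let $q=|\mathcal H|$.

**Definition 1.** The CFLP($u$) instance associated with a Label Cover instance has unit rates and the following data.

(i) Each block has a customer $(g,h)$ of demand $q^{u}$ for every $g\in\{1,\dots,r\}$ and $h\in\mathcal H$.

(ii) Each block has a *free site* for every $(h_1,\dots,h_r)\in\mathcal H^r$. Its lines have cost 0 and capacity 1. It is adjacent to the customers $(1,h_1),\dots,(r,h_r)$ of the block.

(iii) There is a *paid site* $(v,\sigma)$ for every $v\in V$ and $\sigma\in\Sigma$. A line there costs the total weight of the edges at $v$, and its capacity is the total demand. The site is adjacent to customer $(g,h)$ of a block if, for some $s\in\{1,\dots,k\}$,

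$$v_s=v,\qquad p_{e_s}(\sigma)\in\Sigma_g,\qquad h(p_{e_s}(\sigma))=s.$$

(iv) The unit connection cost is 0 for adjacent pairs and $rt$ for all other pairs.

The instance has polynomial size. Each customer is adjacent to exactly $q^u$ free sites and, by (4), can take at most one unit from each.

**Proposition 1.** *If the Label Cover instance has value 1, then $\mathrm{OPT}\le1$. If it has value at most $(\ln N)^{-3}$, then $\mathrm{OPT}>(1-\epsilon)(u+1)\ln n$.*

**Proof.** Let $\lambda$ satisfy all edges. Install $u$ lines at every free site and one line at each site $(v,\lambda(v))$, for a total cost of 1. Consider a block whose test has common endpoint $w$, and let $\Sigma_g$ contain $\lambda(w)$. Each customer $(g,h)$ is adjacent to $(v_s,\lambda(v_s))$ for $s=h(\lambda(w))$, and is served entirely there. Every other customer of the block takes one unit from each adjacent free site. Each free site then has load $r-1=u$, so the solution is feasible.

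Now let the value be at most $(\ln N)^{-3}$, and suppose that

$$\mathrm{OPT}\le(1-1/k)\,rt/k.\tag{6}$$

For fixed $y$ we have a transportation problem with integer data, so some optimal solution is integral. Its cost is below $rt$, so it uses only adjacent pairs. Let $L(v)$ be the set of labels $\sigma$ such that site $(v,\sigma)$ has a line. For $e=(v,w)$, put $P_e=p_e(L(v))$ if $|L(v)|\le rt$, and $P_e=\emptyset$ otherwise.

Draw $w$ with probability equal to the weight of its edges. Then draw $e_1,\dots,e_k$ independently among the edges at $w$, proportionally to their weights. Each $e_s$ is distributed according to the edge weights, so $\mathbf E|L(v_s)|\le\mathrm{OPT}$. By (6) and Markov's inequality, with probability at least $1/k$,

$$\sum_{s=1}^k|L(v_s)|\le rt.\tag{7}$$

Let $\gamma$ be the probability that $P_{e_1}\cap P_{e_2}\ne\emptyset$. Label each $v$ by a uniform element of $L(v)$. Independently, let each $w$ draw an incident edge $e'$ as above and take a uniform element of $P_{e'}$. An arbitrary label is used when the set is empty. The expected satisfied weight is at least $\gamma/(rt)^2$, so $\gamma\le(rt)^2(\ln N)^{-3}$. Hence $k^2\gamma<1/k$ for large $N$.

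It follows that some test satisfies (7) and has pairwise disjoint sets $P_{e_s}=p_{e_s}(L(v_s))$. Divide $\Sigma$ into $r$ intervals, each containing at most $t$ elements of their union, and consider the resulting block. By Lemma 2, for each $g$ there is $h_g\in\mathcal H$ such that $h_g(\sigma)\ne s$ for all $s$ and all $\sigma\in P_{e_s}\cap\Sigma_g$.

Customer $(g,h_g)$ is then adjacent to no paid site having a line. It must take one unit from every adjacent free site. Thus the free site $(h_1,\dots,h_r)$ has load $r>u$, a contradiction. So (6) is false.

It remains to count the customers. We have $n\le rN^k(N+1)^{r-1}q\le N^{k+r}q$, so

$$\ln n\le\frac t{k-1}+(k+r+3)\ln N\le\frac t{k-1}+\frac{2t}{k^2}\le\Bigl(1+\frac4k\Bigr)\frac tk .$$

Therefore $\mathrm{OPT}>\frac{k-1}{k+4}\,r\ln n\ge(1-\epsilon)r\ln n$. $\square$

## 4 A linear-algebraic reformulation

We return to arbitrary instances, and drop the notation of Section 3. Let $\Lambda=J\times\{1,\dots,u\}$ be the set of possible lines. For $S\subseteq\Lambda$, let $s_j$ be the number of its lines at site $j$ and $f(S)$ their total cost. We write $S+\ell$ for $S\cup\{\ell\}$.

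Given rational *penalties* $\pi_i\ge0$, let $C_\pi(S)$ be the minimum of

$$\sum_{i,j}c_{ij}x_{ij}+\sum_i\pi_i\xi_i$$

subject to $\sum_jx_{ij}+\xi_i=d_i$, $\xi\ge0$, and (3)-(4) with $y_j=s_j$. A fixed polynomial algorithm computes an optimal vertex of this program. Customer $i$ is *short* in $(\pi,S)$ if $\xi_i>0$ at that vertex. By Cramer's rule we then have $\xi_i\ge\omega$, for a computable $\omega\in(0,1]$ of polynomial length that is independent of $\pi$ and $S$.

Put $\beta_{ij}(p)=\max(0,p-c_{ij})/a_{ij}$. Let $\mathrm{top}_s$ denote the sum of the $s$ largest members of a family, or of all members if there are fewer. Since costs are non-negative, the demand equations can be relaxed to $\sum_jx_{ij}+\xi_i\ge d_i$. Dualizing them gives

$$C_\pi(S)=\max_{0\le\alpha\le\pi}\Bigl(\sum_id_i\alpha_i-\sum_jK_j\,\mathrm{top}_{s_j}\bigl(\beta_{ij}(\alpha_i)\bigr)_{i\in I}\Bigr).\tag{8}$$

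Fix a finite set $\Pi$ of penalty vectors. By multiplying all monetary quantities by a common integer, we may assume that every $\pi\in\Pi$ is integral and that, for every $\pi\in\Pi$ and $S$, some maximizer of (8) has all $\alpha_i$ and $\beta_{ij}(\alpha_i)$ integral. Let $P$ be the largest penalty in $\Pi$. This scaling and the large matrices below serve only in the analysis.

We use Rado's theorem on independent transversals in its deficiency form.

**Lemma 3.** [17, 14] *Let $V_1,\dots,V_N$ be subspaces of a finite-dimensional real vector space. The maximum rank of a family $(g_1,\dots,g_N)$ with $g_e\in V_e$ is*

$$\min_{A\subseteq\{1,\dots,N\}}\Bigl(N-|A|+\dim\sum_{e\in A}V_e\Bigr),$$

*and it is attained by all families outside a proper algebraic subset.*

**Definition 2.**

(i) Let $\mathcal F$ be the real space with coordinates $(i,j,b,e)$, where $i\in I$, $j\in J$, $1\le b\le P$ and $1\le e\le K_j$. For an integer $0\le p\le P$, let $F_{i,p}$ be the subspace of vectors supported on the coordinates $(i,j,b,e)$ of customer $i$ with $b\le\lceil\beta_{ij}(p)\rceil$. These subspaces increase with $p$, and $F_{i,0}=\{0\}$.

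(ii) For a line $\ell=(j,k)$, define a linear map $B_\ell$ on $\mathcal F$ by

$$(B_\ell w)_{b,e}=\sum_{i\in I}\frac{w_{i,j,b,e}}{i+k}.$$

Put $B_S=(B_\ell)_{\ell\in S}$.

(iii) Let $G$ be a matrix having, for each customer $i$ and each *level* $p=1,\dots,P$, exactly $d_i$ columns chosen generically in $F_{i,p}$. Put $M_S=B_SG$ and $M_\ell=B_\ell G$.

(iv) For an integer vector $0\le\pi\le P$, let $X_\pi$ be the space of vectors indexed by the columns of $G$ that vanish, for each $i$, on the columns of $i$ of level above $\pi_i$. Put $Z(\pi,S)=X_\pi\cap\ker M_S$.

(v) A pair $(i,p)$ is *spanned* in $(\pi,S)$ if $B_SF_{i,p}\subseteq M_SX_\pi$.

In (iii), generic means that for every $\pi$ and $S$, the columns of $M_S$ allowed in $X_\pi$ attain the rank of Lemma 3 for the subspaces $B_SF_{i,p}$. This excludes finitely many proper algebraic subsets, so $G$ exists. Note that a spanned pair remains spanned when $\pi$ increases or $S$ decreases.

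**Proposition 2.** *Let $\pi\in\Pi$ and $S,S'\subseteq\Lambda$. Then:*

*(a) $C_\pi(S)=\dim Z(\pi,S)$;*

*(b) $C_\pi(S)-C_\pi(S\cup S')=\dim M_{S'}Z(\pi,S)\le\sum_{\ell\in S'}\bigl(C_\pi(S)-C_\pi(S+\ell)\bigr)$;*

*(c) if $\pi_i>0$ and $i$ is short in $(\pi,S)$, then $(i,\pi_i)$ is spanned in $(\pi,S)$.*

**Proof.** The map $B_S$ acts separately on each group of coordinates with the same $(j,b,e)$, by a Cauchy matrix with $s_j$ rows. All square submatrices of a Cauchy matrix are non-singular. So, for integral $\alpha$,

$$\begin{aligned}\dim\sum_iB_SF_{i,\alpha_i}&=\sum_jK_j\sum_{b\ge1}\min\bigl(s_j,\,|\{i:\lceil\beta_{ij}(\alpha_i)\rceil\ge b\}|\bigr)\\&=\sum_jK_j\,\mathrm{top}_{s_j}\bigl(\lceil\beta_{ij}(\alpha_i)\rceil\bigr)_{i\in I}.\end{aligned}$$

Apply Lemma 3 to the columns of $M_S$ allowed in $X_\pi$. The subspaces of a customer are nested, so the minimum is attained by a set consisting, for each $i$, of all its columns up to some level $\alpha_i\le\pi_i$. Hence $\dim Z(\pi,S)$ is the right-hand side of (8), with $\alpha$ restricted to integers and the $\beta_{ij}$ rounded up. This is at most $C_\pi(S)$ for every integral $0\le\pi\le P$. By our scaling, equality holds for $\pi\in\Pi$, which proves (a).

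The kernel of $M_{S'}$ on $Z(\pi,S)$ is $Z(\pi,S\cup S')$. Together with subadditivity of rank, this gives (b).

For (c), let $\pi'$ be $\pi$ with $\pi_i$ lowered by 1. Since $i$ is short,

$$\dim Z(\pi',S)\le C_{\pi'}(S)<C_\pi(S)=\dim Z(\pi,S).$$

So a column of $i$ of level $\pi_i$ takes part in a linear dependency among the allowed columns of $M_S$. Let $A$ attain the minimum in Lemma 3. Equality there forces the columns in $A$ to span the sum of their subspaces, and the other columns to be independent modulo this sum. Thus our column belongs to $A$, and its subspace $B_SF_{i,\pi_i}$ lies in $M_SX_\pi$. $\square$

## 5 Rounding algorithm and worst-case analysis

Let $\Gamma>0$ be a rational guess of OPT. Set

$$\eta=\frac1{\lceil6+\ln n\rceil},\qquad\kappa=\frac{1-3\eta}{u+1},\qquad\delta=\frac\eta{14n},\qquad L=\frac{H(n)}\eta,$$

$$\tau=\Bigl\lceil\frac1\kappa\ln\frac{1+L}\delta\Bigr\rceil,\qquad R=(1+\eta)\Bigl(\tau+\frac1\kappa+2\Bigr).$$

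Since $(1+L)/\delta=O(n\ln^3n)$, we have

$$(1+\eta)R\le(u+1)(\ln n+3\ln\ln n+O(1)).\tag{9}$$

Let $\pi^0=\Gamma/\sum_id_i$. Let $\mathcal P$ consist of 0 and of the numbers $\pi^0(1+\eta)^k$, $k=0,1,\dots$, that are at most $2L\Gamma/(\delta\omega)$. This set has polynomial size, and we take $\Pi=\mathcal P^I$.

For $z\in[0,1]^\Lambda$, put

$$\rho_\pi(S)=\sum_{\ell\in\Lambda}z_\ell\bigl(C_\pi(S)-C_\pi(S+\ell)\bigr)\ge0.$$

Let $\Omega$ be the polytope of all $z\in[0,1]^\Lambda$ such that $\sum_\ell f(\{\ell\})z_\ell\le\Gamma$ and

$$C_\pi(S)\le\Gamma+\rho_\pi(S)\qquad\text{for }\pi\in\Pi,\ S\subseteq\Lambda.\tag{10}$$

If $\Gamma\ge\mathrm{OPT}$, then $\Omega$ contains the incidence vector of an optimal set $S^*$ of lines. This follows from Proposition 2(b), since $C_\pi(S\cup S^*)\le\Gamma$.

We now fix $z\in[0,1]^\Lambda$ of cost at most $\Gamma$, which may violate (10), and put $S_0=\{\ell:z_\ell\ge\kappa\}$. The *weight* of a set of lines is the sum of their values $z_\ell$.

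Given $\mu\le\pi$ in $\Pi$, let $\mathrm{Sp}(S)$ be the set of customers $i$ such that $(i,\mu_i)$ is spanned in $(\pi,S)$. For $i\in\mathrm{Sp}(S)$, let $h_i(S)$ be the weight of $\{\ell:i\notin\mathrm{Sp}(S+\ell)\}$. The factor $u+1$ comes from the following lemma.

**Lemma 4.** *Suppose that each customer $i$ has a set $S^i\supseteq S_0$ with $i\in\mathrm{Sp}(S^i)$ and $h_i(S^i)\le\kappa$. Let $\mathcal S$ be the collection of distinct sets $S^i$. Then*

$$\rho_\mu(S_0)\le(u+1)\kappa\,C_\pi(S_0)+\sum_{S\in\mathcal S}\rho_\pi(S).$$

**Proof.** Put

$$F=\bigoplus_iF_{i,\mu_i},\qquad F^0=F\cap\ker B_{S_0},\qquad Y=\sum_{S\in\mathcal S}Z(\pi,S).$$

Since $i\in\mathrm{Sp}(S^i)$, there is a linear map $\psi:F\to X_\pi$ such that

$$M_{S^i}\psi(w)=B_{S^i}w\qquad\text{for all } i \text{ and } w\in F_{i,\mu_i}.\tag{11}$$

Every $S^i$ contains $S_0$, so $\psi(F^0)\subseteq Z(\pi,S_0)$.

We first show that

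$$Z(\mu,S_0)\subseteq Y+\psi(F^0).\tag{12}$$

Let $v\in Z(\mu,S_0)$ and write $v=\sum_iv_i$, with $v_i$ supported on the columns of $i$. Then $Gv_i\in F_{i,\mu_i}$, and (11) gives $v_i-\psi(Gv_i)\in Z(\pi,S^i)$. Summing over $i$ gives $v-\psi(Gv)\in Y$. As $Gv\in F^0$, this proves (12).

Let $s_j$ count the lines of $S_0$ at site $j$. Inside $F$, the space $F^0$ is defined by $s_j$ equations on each group of coordinates with the same $(j,b,e)$. It is therefore spanned by *elementary* vectors, namely vectors of $F^0$ supported in one such group and having at most $s_j+1$ non-zero entries. Choose a set $\mathcal E$ of elementary vectors whose images form a basis of $\psi(F^0)$. By Proposition 2(a), $|\mathcal E|\le C_\pi(S_0)$.

Let $w\in\mathcal E$ be supported at site $j$, with non-zero components $w_i\in F_{i,\mu_i}$. Say that a line $\ell$ *hits* $w$ in either of two cases:

- $\ell$ is a line of site $j$ outside $S_0$;
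- $i\notin\mathrm{Sp}(S^i+\ell)$ for some $i$ with $w_i\ne0$.

The lines hitting $w$ have weight at most

$$(u-s_j)\kappa+(s_j+1)\kappa=(u+1)\kappa.\tag{13}$$

Suppose that $\ell$ does not hit $w$. Then $B_\ell w=0$, because $\ell$ is at another site or belongs to $S_0$. Also, for each non-zero $w_i$ there is $v'_i\in X_\pi$ with $M_{S^i+\ell}v'_i=B_{S^i+\ell}w_i$. By (11), $\psi(w_i)-v'_i\in Z(\pi,S^i)$. Since $M_\ell\sum_iv'_i=B_\ell w=0$, we obtain

$$M_\ell\psi(w)=M_\ell\sum_i\bigl(\psi(w_i)-v'_i\bigr)\in M_\ell Y.$$

With (12), this gives for every line $\ell$

$$\dim M_\ell Z(\mu,S_0)\le|\{w\in\mathcal E:\ell\text{ hits }w\}|+\sum_{S\in\mathcal S}\dim M_\ell Z(\pi,S).$$

Multiply by $z_\ell$, sum over $\ell$, and apply (13) and Proposition 2(b). $\square$

A *path* is a random sequence $S_0\subseteq S_1\subseteq\dots\subseteq S_T$, with $T=\tau|\Lambda|$. Each step independently draws a uniform line $\ell$ and adds it with probability $z_\ell$. Its distribution does not depend on the penalties, and

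$$\mathbf Ef(S_T)\le f(S_0)+\tau\Gamma\le(1/\kappa+\tau)\Gamma.\tag{14}$$

For given $\pi$, a set $S$ is *regular* if $z$ satisfies (10) for $(\pi,S)$. A path is regular if $S_0,\dots,S_{T-1}$ are. Let $\chi$ be the indicator of this event.

**Lemma 5.** *Let $\Phi$ be a non-negative set function and let $\theta\ge0$. Suppose that every regular $S\supseteq S_0$ satisfies*

$$\sum_\ell z_\ell\bigl(\Phi(S)-\Phi(S+\ell)\bigr)\ge\kappa(\Phi(S)-\theta).\tag{15}$$

*Then $\mathbf E[\chi\Phi(S_T)]\le\theta+\delta\,\Phi(S_0)/(1+L)$.*

**Proof.** Let $\varphi_t=\Phi(S_t)$ if $S_0,\dots,S_{t-1}$ are regular, and $\varphi_t=0$ otherwise. Then

$$\mathbf E[\varphi_{t+1}\mid S_0,\dots,S_t]\le(1-\kappa/|\Lambda|)\varphi_t+\kappa\theta/|\Lambda|.$$

This follows from (15) if $S_0,\dots,S_t$ are regular, and from $\varphi_{t+1}=0$ otherwise. Hence $\mathbf E\varphi_T\le\theta+e^{-\kappa\tau}\Phi(S_0)$, and the choice of $\tau$ gives the claim. $\square$

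**Lemma 6.** *Let $\mu,\pi\in\Pi$ satisfy $\mu_i\le\pi_i\le(1+\eta)\mu_i+\pi^0$ for all $i$. Suppose that:*

*(a) $z$ satisfies (10) for $(\mu,S_0)$;*

*(b) a path is regular with probability at least $1-\delta$;*

*(c) each customer belongs to $\mathrm{Sp}(S_T)$ with probability at least $3\delta$.*

*Then $C_\pi(S_0)\le L\Gamma/\delta$.*

**Proof.** Put $D=C_\pi(S_0)$ and suppose that $D>L\Gamma/\delta$. For a non-empty $U\subseteq I$, define

$$\Phi(S)=\frac{|U\cap\mathrm{Sp}(S)|}{|U|}+\frac LD\,C_\pi(S),\qquad\theta=\frac{L\Gamma}D<\delta.$$

We have $\Phi(S_0)\le1+L$, while (b) and (c) give $\mathbf E[\chi\Phi(S_T)]\ge2\delta$. By Lemma 5, some regular $S\supseteq S_0$ violates (15). Using $C_\pi(S)-\Gamma\le\rho_\pi(S)$, this violation yields

$$(1-\kappa)\frac LD\,\rho_\pi(S)<\frac1{|U|}\sum_{i\in U\cap\mathrm{Sp}(S)}\bigl(\kappa-h_i(S)\bigr).$$

The left-hand side is non-negative, so $U'=\{i\in U\cap\mathrm{Sp}(S):h_i(S)<\kappa\}$ is non-empty. Since $\kappa\le1/2$,

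$$\rho_\pi(S)\le\frac DL\cdot\frac{|U'|}{|U|}\le\frac DL\bigl(H(|U|)-H(|U\setminus U'|)\bigr).$$

Start from $U=I$. Set $S^i=S$ for $i\in U'$, remove $U'$ from $U$, and repeat until $U$ is empty. The sets obtained satisfy the hypothesis of Lemma 4, and $\sum_{S\in\mathcal S}\rho_\pi(S)\le DH(n)/L=\eta D$. By (a) and Lemma 4,

$$C_\mu(S_0)\le\Gamma+(1-3\eta)D+\eta D.$$

Evaluating an optimal solution for $(\mu,S_0)$ with the penalties $\pi$ gives

$$D\le(1+\eta)C_\mu(S_0)+\Gamma\le3\Gamma+(1-\eta)D.$$

So $D\le3\Gamma/\eta<L\Gamma/\delta$, a contradiction. $\square$

A path is *successful* if no customer is short in $(\pi,S_T)$ and $f(S_T)+C_\pi(S_T)\le R\Gamma$. It then provides a feasible solution of cost at most $R\Gamma$. Algorithm 1 raises the penalties of customers that are often short. Each iteration uses $Q=\lceil\delta^{-2}\ln(4n(n+2)|\mathcal P|)\rceil$ paths.

**Algorithm 1** /Rounding or separation of $z$/

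> *Begin*
> $\mu_i\leftarrow0$ and $\pi_i\leftarrow\pi^0$ for all $i\in I$
> *Repeat*
> 1. If $z$ violates (10) for $(\mu,S_0)$, output this inequality and stop.
> 2. Draw $Q$ new independent paths.
> 3. If one of them is not regular, output a violated inequality and stop.
> 4. If one of them is successful, output its solution and stop.
> 5. Choose a customer $i$ that is short in $(\pi,S_T)$ for the largest number of paths.
> 6. $\mu_i\leftarrow\pi_i$, then $\pi_i\leftarrow(1+\eta)\pi_i$.
>
> *Until* $\pi_i\notin\mathcal P$
> Output "failure".
> *End*

**Proposition 3.** *Algorithm 1 runs in polynomial expected time. With probability at least $1/2$, it outputs an inequality (10) violated by $z$ or a feasible solution of cost at most $R\Gamma$.*

**Proof.** There are at most $n|\mathcal P|$ iterations, and each solves polynomially many linear programs.

In each iteration, consider the $n+2$ events that a path is regular, that it is successful, and that a given customer is short at its end. By Hoeffding's inequality and a union bound, with probability at least $1/2$ all observed frequencies in all iterations are within $\delta$ of the corresponding probabilities. We show that the algorithm does not fail in this case.

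The relation between $\mu$ and $\pi$ required by Lemma 6 always holds. We prove by induction that condition (c) of that lemma holds too. It does initially, because $F_{i,0}=\{0\}$.

Consider an iteration that reaches step 5. Conditions (a) and (b) hold by steps 1 and 3, so $C_\pi(S_0)\le L\Gamma/\delta$. For regular $S$ we have $\rho_\pi(S)\ge\kappa(C_\pi(S)-\Gamma)$. Lemma 5, with $\Phi=C_\pi$ and $\theta=\Gamma$, thus gives $\mathbf E[\chi C_\pi(S_T)]\le2\Gamma$. With (14),

$$\mathbf E\bigl[\chi\,(f(S_T)+C_\pi(S_T))\bigr]\le R\Gamma/(1+\eta).$$

By Markov's inequality, a path is regular and has $f(S_T)+C_\pi(S_T)>R\Gamma$ with probability at most $1/(1+\eta)\le1-\eta/2$. It is irregular with probability at most $\delta$ and, by step 4, successful with probability at most $\delta$. In every other case some customer is short. This therefore happens with probability at least $\eta/2-2\delta\ge5n\delta$.

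Some customer is thus short with probability at least $5\delta$. The customer $i$ chosen in step 5 has frequency at least $4\delta$, so it is short with probability at least $3\delta$. By Proposition 2(c), $(i,\pi_i)$ is spanned in $(\pi,S_T)$ with at least this probability.

Moreover, $i$ is short for some $S\supseteq S_0$, so

$$\omega\pi_i\le C_\pi(S)\le C_\pi(S_0)\le L\Gamma/\delta.$$

Hence $(1+\eta)\pi_i\in\mathcal P$, and the iteration does not end in failure. Raising $\pi$ keeps spanned pairs spanned, so step 6 preserves (c). $\square$

## 6 Conclusion

The lower bound and the rounding algorithm together determine the threshold.

**Theorem 1.** *Consider CFLP($u$), the problem (1)-(5) with splittable demands and $n$ customers.*

*(i) For every fixed $u\ge1$ and $\epsilon>0$, approximation within ratio $(1-\epsilon)(u+1)\ln n$ is NP-hard. This holds with unit rates, equal demands, two line capacities, and polynomially bounded demands and capacities.*

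*(ii) A randomized algorithm with polynomial expected running time always returns a feasible solution within ratio $(u+1)(\ln n+3\ln\ln n+O(1))$. The constant is absolute, and $u$ may be part of the input.*

**Proof.** Part (i) follows from Lemma 1 and Proposition 1.

For (ii), fix $\Gamma$. The inequalities defining $\Omega$ have polynomial length. Given a separation oracle, the ellipsoid method [10] finds a point of such a polytope or proves it empty, in oracle-polynomial time.

At a query point $z$, first check the bounds and the cost constraint. If they hold, repeat Algorithm 1 until it does not fail, which takes at most two runs in expectation. Pass a violated inequality to the ellipsoid method, and stop as soon as a solution is produced. If the method ends with a point of $\Omega$, the same repetition at that point produces a solution. We thus obtain either a solution of cost at most $R\Gamma$, or a proof that $\Omega=\emptyset$ and hence that $\Gamma<\mathrm{OPT}$.

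The case $\mathrm{OPT}=0$ is detected and solved by installing all lines of cost zero and solving a linear program. Otherwise $2^{-b}\le\mathrm{OPT}\le2^b$ for a computable $b$ polynomial in the input size. Try $\Gamma=2^{-b}(1+\eta)^k$ for $k=0,1,\dots$ The first solution is found with $\Gamma\le(1+\eta)\mathrm{OPT}$, and (9) gives the ratio. $\square$

Part (i) also applies to randomized algorithms of the kind in (ii), unless NP = ZPP. The leading constant, which is 1 for soft capacities [1], is therefore exactly 2 for the classical multi-source CFLP and exactly $u+1$ for CFLP($u$). Since $u$ is arbitrary in (i), no polynomial-time algorithm has ratio $O(\ln n)$ uniformly in $u$ unless P = NP.

Our algorithm is randomized and much slower than the greedy heuristic of [1]. We do not know whether a deterministic or combinatorial algorithm can reach the same ratio. The lower-order term also remains to be determined, as does the threshold when all lines have the same capacity or when there are only $O(n)$ sites.

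## References

[1] L. Alfandari. Improved approximation of the general soft-capacitated facility location problem. ESSEC Working Paper DR 05003, 2005.

[2] H.-C. An, M. Singh, O. Svensson. LP-based algorithms for capacitated facility location. *SIAM J. Comput.* 46 (2017).

[3] J. Bar-Ilan, G. Kortsarz, D. Peleg. Generalized submodular cover problems and applications. *Theoret. Comput. Sci.* 250 (2001), 179-200.

[4] R.D. Carr, L. Fleischer, V.J. Leung, C.A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *Proc. SODA*, 2000.

[5] J. Chuzhoy, J. Naor. Covering problems with hard capacities. *SIAM J. Comput.* 36 (2006).

[6] I. Dinur, D. Steurer. Analytical approach to parallel repetition. In *Proc. STOC*, 2014. arXiv:1305.1979.

[7] J. Edmonds. Systems of distinct representatives and linear algebra. *J. Res. Nat. Bur. Standards* 71B (1967).

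[8] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM* 45 (1998), 634-652.

[9] Z. Friggstad, P. Wu. Facility location with customer incompatibilities. arXiv:2611.00604, 2026.

[10] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*, Chapter 6. Springer, 1988.

[11] K. Jain, V.V. Vazirani. Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation. *J. ACM* 48 (2001), 274-296.

[12] M.-Y. Kao, T.-W. Lam, W.-K. Sung, H.-F. Ting. A decomposition theorem for maximum weight bipartite matchings. *SIAM J. Comput.* 31 (2001).

[13] J. Li, S. Khuller. Generalized machine activation problems. In *Proc. SODA*, 2011.

[14] L. Lovász. Singular spaces of matrices and their application in combinatorics. *Bol. Soc. Brasil. Mat.* 20 (1989).

[15] D. Moshkovitz. The projection games conjecture and the NP-hardness of $\ln n$-approximating set-cover. *Theory of Computing* 11 (2015).

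[16] M. Naor, L.J. Schulman, A. Srinivasan. Splitters and near-optimal derandomization. In *Proc. FOCS*, 1995.

[17] R. Rado. A theorem on independence relations. *Quart. J. Math.* 13 (1942).

[18] L.A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica* 2 (1982).

[19] N.E. Young. K-medians, facility location, and the Chernoff-Wald bound. In *Proc. SODA*, 2000.
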